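# A DIRECT PROOF OF THE SEPARABLE REDUCTION OF LOCAL METRIC REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:X\rightrightarrows Y$ be a set-valued mapping with closed graph from a complete metric space into a metric space. Fabian, Ioffe and Revalski proved that there is a rich family of separable rectangles $L\times M\subset X\times Y$ such that restricting $F$ to any of them preserves the rate of metric regularity at every point of the restricted graph. We give a short, self-contained proof that works directly with the inequality defining regularity. It needs no variational principle and no regularity criterion.

2010 *Mathematics Subject Classification.* 46B26, 47H04, 49J53.

*Key words and phrases.* Metric regularity, rich family, separable reduction.

## 1. Introduction

The theorem discussed in this note brings together three notions.

(a) *Metric regularity* of a mapping $F$ bounds the distance from $x$ to the solutions $u$ of $y\in F(u)$ by a multiple of the residual $d(y,F(x))$. The best local constant is the rate of regularity. The theory is presented in [8].

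(b) *Separable reduction* decides a question about a nonseparable space by looking only at suitable separable subspaces.

(c) *Rich families*, due to Borwein and Moors [1], are families of separable subspaces so large that any countably many of them have a rich intersection. Reductions by such families can therefore be combined.

Ioffe [6] obtained a separable reduction of metric regularity near a given point for mappings between Banach spaces. Fabian, Ioffe and Revalski [3, Theorem 9] then treated mappings with closed graph from a complete metric space into a metric space. They showed that a single rich family of rectangles preserves the exact rate at all points of the restricted graphs. We reprove this result, with the same hypotheses and conclusion, as Theorem 2.

The only earlier proof we know is the one in [3]. It first expresses the rate through difference quotients of weighted distances to the graph, using Ekeland's principle and the equivalence of regularity with graph regularity. It then constructs rich families for three different quantities (infima on balls, distances to sets, and suprema of difference quotients on annuli) and intersects them repeatedly. The later paper [4] unifies constructions of this kind and applies them to Lipschitz moduli and slopes.

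Our proof dispenses with the criterion, and so with the quantities that had to be reduced in order to apply it. We ask one thing of a rectangle $S$: if a product of balls centered in $S$ meets the graph, or meets the set where the regularity inequality with a rational constant fails, then it does so at a point of $S$. Such rectangles form a rich family. One inequality between the rates then follows from the triangle inequality, and the other from the construction of one Cauchy sequence. No outside result is used, not even the intersection property in (c).

The ingredients are classical. Proposition 1 is a standard countable closure argument with rational radii, of the same kind as [3, Propositions 5 and 7] and [4, Theorem 2.1]; see [2] for the general method in the language of elementary submodels. The Cauchy sequence is the iteration familiar from the open mapping and Lyusternik–Graves theorems [5], which also underlies the density theorem [8, Theorem 2.55]. Finding approximate solutions in the subspace before exact ones is also the plan of Ioffe's Banach space argument [7, Section 5.2]. Our contribution is the observation that these two devices alone give the full theorem of [3].

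Throughout, $X$ and $Y$ are metric spaces, both metrics are written $d$, and $B(x,r)$ is the open ball. A *rectangle* is the product of a subset of $X$ and a subset of $Y$. A *box* with center $(x,y)$ and radii $r,s>0$ is the set $B(x,r)\times B(y,s)$. We put $\inf\emptyset=\infty$, so the distance to the empty set is infinite.

## 2. Metric regularity

A mapping $F:X\rightrightarrows Y$ is *metrically regular* near $(\bar x,\bar y)\in\operatorname{Graph}F$ if, for some $K>0$, the inequality

$$
d(x,F^{-1}(y))\le K\,d(y,F(x)) \tag{1}
$$

holds at all points $(x,y)$ of some box centered at $(\bar x,\bar y)$. The infimum of such $K$ is the *rate of metric regularity* $\operatorname{reg}F(\bar x|\bar y)\in[0,\infty]$. Since (1) persists when $K$ increases, the infimum may be taken over rational $K$. We write

$$
E_K=\{(x,y)\in X\times Y:\ d(x,F^{-1}(y))>K\,d(y,F(x))\}
$$

for the set where (1) fails.

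## 3. Rich families

A family $\mathcal R$ of closed separable subsets of $X\times Y$ is *rich* if it is

- *cofinal*: each separable subset of $X\times Y$ lies in a member of $\mathcal R$;
- *$\sigma$-closed*: $\operatorname{cl}\bigcup_n S_n\in\mathcal R$ whenever $S_1\subset S_2\subset\cdots$ belong to $\mathcal R$.

Let $\mathcal S_\square(X\times Y)$ consist of the rectangles $L\times M$ with $L$ and $M$ closed and separable.

For $S,A\subset X\times Y$, we say that $S$ *captures* $A$ if every box that is centered in $S$ and meets $A$ also meets $A\cap S$.

**Proposition 1.** *Let $\mathcal A$ be a countable collection of subsets of $X\times Y$. Then the family $\mathcal R$ of all $S\in\mathcal S_\square(X\times Y)$ that capture every $A\in\mathcal A$ is rich.*

*Proof.* To show that $S$ captures $A$, *it suffices to test boxes with rational radii and centers in a dense subset $D$ of $S$.* Indeed, let $(x,y)\in S$ and let $B(x,r)\times B(y,s)$ contain a point $(u,v)\in A$. Choose rationals $r',s'$ with $d(x,u)<r'<r$ and $d(y,v)<s'<s$. For $(x',y')\in D$ close enough to $(x,y)$,

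$$
(u,v)\in B(x',r')\times B(y',s')\subset B(x,r)\times B(y,s).
$$

The smaller box is among those tested and meets $A$. So it meets $A\cap S$, and hence so does the larger one.

If $S_n=L_n\times M_n$ is an increasing sequence in $\mathcal R$, then the closure of $D=\bigcup S_n$ is $\operatorname{cl}(\bigcup L_n)\times\operatorname{cl}(\bigcup M_n)\in\mathcal S_\square(X\times Y)$. It passes the test, because a box centered in $D$ is centered in some $S_n$. Thus $\mathcal R$ is $\sigma$-closed.

Given a separable set $Q\subset X\times Y$, take a countable rectangle $D_0$ whose closure contains $Q$. Suppose that a countable rectangle $D_n$ has been defined. For each $A\in\mathcal A$, pick a point of $A$ in every box that meets $A$, has rational radii and is centered in $D_n$. These countably many points, together with $D_n$, lie in a countable rectangle $D_{n+1}$. The closure of $D=\bigcup D_n$ belongs to $\mathcal S_\square(X\times Y)$, contains $Q$ and passes the test. Thus $\mathcal R$ is cofinal. $\square$

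## 4. Main result

For $L\subset X$ and $M\subset Y$, let $F_{LM}:L\rightrightarrows M$ be the mapping with graph $(\operatorname{Graph}F)\cap(L\times M)$. As in [3], its rate is computed in the metric spaces $L$ and $M$. Its regularity inequality at $(x,y)\in L\times M$ therefore reads

$$
d(x,F^{-1}(y)\cap L)\le K\,d(y,F(x)\cap M). \tag{2}
$$

**Theorem 2** (Fabian, Ioffe and Revalski). *Suppose that $X$ is a complete metric space, $Y$ is a metric space, and $F:X\rightrightarrows Y$ has closed graph. Then there is a rich family $\mathcal R\subset\mathcal S_\square(X\times Y)$ such that*

$$
\operatorname{reg}F(\bar x|\bar y)=\operatorname{reg}F_{LM}(\bar x|\bar y)
$$

*for all $L\times M\in\mathcal R$ and all $(\bar x,\bar y)\in\operatorname{Graph}F_{LM}$.*

*Proof.* Let $\mathcal R$ consist of the members of $\mathcal S_\square(X\times Y)$ that capture $G=\operatorname{Graph}F$ and all the sets $E_K$ with rational $K>0$. This family is rich by Proposition 1.

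Fix $S=L\times M\in\mathcal R$, a point $(\bar x,\bar y)\in G\cap S$ and a rational $K>0$. Put $U_\varepsilon=B(\bar x,\varepsilon)\times B(\bar y,\varepsilon)$ for $\varepsilon>0$. The following two steps show that the two rates are infima of the same set of rationals.

**Step 1.** *If (2) holds on $U_\varepsilon\cap S$, then (1) holds on $U_\varepsilon$.*

Let $(x,y)\in U_\varepsilon\cap S$. We first check (1) at this point. We may assume that $F(x)\ne\emptyset$. For $t>d(y,F(x))$ and $\delta>0$, the box $B(x,\delta)\times B(y,t)$ meets $G$, so it contains a point $(u,v)\in G\cap S$. If $\delta$ is small, then $(u,y)\in U_\varepsilon\cap S$, and (2) at $(u,y)$ gives

$$
d(x,F^{-1}(y))\le\delta+d(u,F^{-1}(y)\cap L)\le\delta+K\,d(y,v)\le\delta+Kt.
$$

Letting $\delta\downarrow0$ and $t\downarrow d(y,F(x))$, we obtain (1) at $(x,y)$. Thus the box $U_\varepsilon$ misses $E_K\cap S$. Since $S$ captures $E_K$, this box misses $E_K$.

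**Step 2.** *If (1) holds on $U_\varepsilon$, then (2) holds on $U_{\varepsilon/(2+K)}\cap S$.*

Let $(x,y)\in U_{\varepsilon/(2+K)}\cap S$ and put $\rho=d(x,F^{-1}(y))$. By (1) at $(\bar x,y)$,

$$
\rho\le d(x,\bar x)+K\,d(y,\bar y)<\varepsilon-d(x,\bar x).
$$

Take any $r$ with $\rho<r<\varepsilon-d(x,\bar x)$, and write $r=\sum_{n\ge0}r_n$ with all $r_n>0$ and $r_0>\rho$. Starting from $x_0=x$, we construct points $x_n\in L$ such that

$$
d(x_n,F^{-1}(y))<r_n\quad\text{and}\quad d(x_n,x_{n+1})<r_n.
$$

Suppose that $x_0,\dots,x_n$ have been found. The box $B(x_n,r_n)\times B(y,r_{n+1}/K)$ is centered in $S$, and it meets $G$ because $d(x_n,F^{-1}(y))<r_n$. So it contains a point $(x_{n+1},y_{n+1})\in G\cap S$. As $d(x,x_{n+1})<r_0+\dots+r_n<r$, we have $(x_{n+1},y)\in U_\varepsilon$, and (1) gives

$$
d(x_{n+1},F^{-1}(y))\le K\,d(y,y_{n+1})<r_{n+1}.
$$

This completes the induction.

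Since $X$ is complete and $L$ is closed, $(x_n)$ converges to some $u\in L$ with $d(x,u)\le r$. Since $y_n\to y$ and $G$ is closed, $u\in F^{-1}(y)$. Hence $d(x,F^{-1}(y)\cap L)\le r$. Letting $r\downarrow\rho$ and using (1) at $(x,y)$, we get

$$
d(x,F^{-1}(y)\cap L)\le\rho\le K\,d(y,F(x))\le K\,d(y,F(x)\cap M),
$$

which is (2). $\square$

## 5. Remarks concerning subregularity and completeness

The rate of *subregularity* of $F$ at $(\bar x,\bar y)$ is defined by requiring (1) only for $y=\bar y$ and $x$ near $\bar x$. It is noted in [3, Section 5] that the reduction extends to this rate when $\bar y$ is fixed. The proof above gives this too, since both steps use (1) and (2) only at points with second coordinate $y$. Under the hypotheses of Theorem 2, fix $\bar y\in Y$, replace $E_K$ by $E_K\cap(X\times\{\bar y\})$, and take $y=\bar y$ in both steps. The resulting rich family, which may depend on $\bar y$, preserves the rate of subregularity at every point of $\operatorname{Graph}F_{LM}$ with second coordinate $\bar y$.

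Completeness of $X$ and closedness of the graph served only to give the Cauchy sequence $(x_n,y_n)$ a limit in the graph. Theorem 2 therefore also holds for arbitrary metric spaces $X$ and $Y$ if the graph is complete in the metric $d(x,x')+d(y,y')$.

Closedness of the graph alone is not enough. Let $H=\ell_2(\mathbb R)$ be the Hilbert space of square summable families indexed by $\mathbb R$, and put

$$
X=\{(t,h)\in\mathbb R\times H:\ h(t)\ne0\},\qquad Y=\mathbb R,\qquad F(t,h)=\{t\},
$$

with the metric $|t-t'|+\|h-h'\|$ on $X$. The mapping $F$ is single-valued and continuous, so its graph is closed. Each set $\{h:h(y)\ne0\}$ is dense in $H$, so $d((t,h),F^{-1}(y))=|t-y|$. Thus $\operatorname{reg}F=1$ on the whole graph.

If $L\subset X$ is separable, then all the $h$ occurring in $L$ vanish outside one countable set, and so $F(L)$ is countable. For $M=\mathbb R$ it follows that $F_{LM}^{-1}(y)$ is empty for a dense set of $y$, whence $\operatorname{reg}F_{LM}=\infty$ on the whole graph of $F_{LM}$. Every cofinal family in $\mathcal S_\square(X\times Y)$ has a member $L\times\mathbb R$ with $L\ne\emptyset$, so the conclusion of Theorem 2 fails for this $F$.
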